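\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\gL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Local Learning\\ with a Single Quadratic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local learning replaces global back-propagation (BP) by a separate loss for each module of a network. For two layers, Yang et al.\ (2024) proved that the output loss contracts towards its optimum up to the squared mismatch between the local and the global gradient. Their proof expands both the loss decrease and the gradient norm in three auxiliary quantities and then matches coefficients. In this paper, we prove the same theorem, with the same assumptions, learning rates and constants, by one four-line calculation. The second layer's step is absorbed into the smoothness constant of the first layer, after which it only remains to complete a square. Changing one weight in the calculation also gives a wider learning-rate condition, which allows equal rates in the two layers and is exact on quadratic losses.
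\end{abstract}

\section{Introduction}

Training by back-propagation (BP) makes each layer wait for an error signal from the output and keep its activations until that signal arrives. Local learning avoids both costs by cutting the network into modules that are trained with their own losses \citep{belilovsky2020,wang2021}. In exchange, an early module no longer follows the gradient of the loss that matters at inference.

\citet[Theorem~3.3]{yang2024} quantified this effect for a two-layer model. In each iteration, the optimality gap of the output loss shrinks by a fixed factor, up to a multiple of the squared distance between the first layer's local and global gradients. This theorem is the basis of their training method, successive gradient reconciliation. Their proof, the only one we know, goes through two lemmas and a system of constraints on the coefficients of those lemmas.

In this paper, we show that the lemmas and the system are unnecessary. We regard the loss at the end of an iteration as a function of the first layer's displacement alone. This function lies below a quadratic centered at the step that BP would have taken. Evaluating the quadratic at the local step gives the theorem. Our contributions are the following:
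\begin{itemize}
\item We give a self-contained proof of the full theorem by a single chain of three inequalities and one completed square (Appendix~\ref{app:main}).
\item We identify the only slack in that chain. Removing it widens the range of learning rates, and quadratic examples show that the resulting condition is exact. The proof of the theorem does not depend on this addition.
\end{itemize}

\section{Related Work}

\textbf{Inexact gradients.} Completing the square is the usual way to analyze a gradient step with an error in a single block of variables; see \citet[Lemma~2.1]{friedlander2012}. The proof of \citet[Lemma~2]{li2021} also introduces the exact gradient step as a reference point. We take both devices from this literature. Linear convergence under the Polyak--{\L}ojasiewicz (PL) condition is treated by \citet{karimi2016}, and for biased gradients by \citet{ajalloeian2020}.

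\medskip\noindent
\textbf{Block coordinate descent.} Applying the descent lemma block by block, and comparing partial gradients at nearby points by Lipschitz continuity, is the method of \citet{beck2013}. \citet[Lemmas~5 and~6]{cai2023} combine it with inexact gradients and absorb the comparison error in the step-size condition, as we do. They bound the gradient at the new iterate and reach a rate of a different form.

\medskip\noindent
\textbf{Local learning.} \citet{wu2026} obtain linear convergence to an error floor for the averaged local losses of the Forward-Forward algorithm. The closest work to ours is \citet{yang2024}. The theorem is theirs, and the elementary estimates in steps (A) and (B) of our proof also occur in theirs. Our contribution is the direct route from these estimates to the conclusion.

\section{Method}

Sec.~\ref{sec:result} states the theorem. Sec.~\ref{sec:bound} describes the bound that proves it, and Sec.~\ref{sec:just} examines how tight the argument is.

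\subsection{Theoretical Result}\label{sec:result}

The two layers have parameters $\theta_1,\theta_2$ in Euclidean spaces and differentiable losses $\gL_1(\theta_1)$ and $\gL_2(\theta_1,\theta_2)$. They are updated in turn:
\begin{align}
\theta_1^{(i+1)}&=\theta_1^{(i)}-\eta_1\nabla_{\theta_1}\gL_1(\theta_1^{(i)}),\label{eq:up1}\\
\theta_2^{(i+1)}&=\theta_2^{(i)}-\eta_2\nabla_{\theta_2}\gL_2(\theta_1^{(i+1)},\theta_2^{(i)}).\label{eq:up2}
\end{align}
We write $\gL_2^{(i,i)}=\gL_2(\theta_1^{(i)},\theta_2^{(i)})$ and denote the gradient mismatch by
\[
\epsilon^{(i)}=\nabla_{\theta_1}\gL_2(\theta_1^{(i)},\theta_2^{(i)})-\nabla_{\theta_1}\gL_1(\theta_1^{(i)}).
\]

\begin{assumption}[PL condition]\label{as:pl}
For some $\mu>0$, the inequality $\|\nabla\gL_2\|^2\ge\mu(\gL_2-\gL_2^*)$ holds everywhere, where $\gL_2^*$ is the optimal value of $\gL_2$.
\end{assumption}

\begin{assumption}[Lipschitz gradients]\label{as:lip}
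For some $L_1,L_2,L>0$, the partial gradient $\nabla_{\theta_k}\gL_2$ is $L_k$-Lipschitz in $\theta_k$ for $k=1,2$, and the full gradient $\nabla\gL_2$ is $L$-Lipschitz in $(\theta_1,\theta_2)$.
\end{assumption}

\begin{theorem}[\citealp{yang2024}]\label{thm:main}
Suppose that Assumptions~\ref{as:pl} and~\ref{as:lip} hold and that
\begin{equation}\label{eq:rates}
\begin{gathered}
0<\eta_1\le\min\Big(\frac{\sqrt{L_1^2+8L^2}-L_1}{4L^2},\ \frac2\mu,\ \frac1{2L_2}\Big),\\
\max\Big(0,\frac{1-\sqrt{1-2L_2\eta_1}}{L_2}\Big)<\eta_2\le\frac{1+\sqrt{1-2L_2\eta_1}}{L_2}.
\end{gathered}
\end{equation}
Put $\alpha=\eta_1/2$. Then for every $i\ge0$,
\begin{align}
\gL_2^{(i+1,i+1)}-\gL_2^*&\le(1-\alpha\mu)\big(\gL_2^{(i,i)}-\gL_2^*\big)+\alpha\|\epsilon^{(i)}\|^2,\label{eq:one}\\
\gL_2^{(i+1,i+1)}-\gL_2^*&\le(1-\alpha\mu)^{i+1}\big(\gL_2^{(0,0)}-\gL_2^*\big)+\alpha\sum_{k=0}^i(1-\alpha\mu)^k\|\epsilon^{(i-k)}\|^2.\label{eq:all}
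\end{align}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\subsection{A Single Quadratic Bound}\label{sec:bound}

Let the first layer move from $\theta_1$ to an \emph{arbitrary} point $\theta_1'$, and let the second layer respond with its gradient step, arriving at $\theta_2'$. The calculation in Appendix~\ref{app:main} shows that
\begin{equation}\label{eq:quad}
\gL_2(\theta_1',\theta_2')\le\gL_2(\theta_1,\theta_2)-\alpha\|\nabla\gL_2(\theta_1,\theta_2)\|^2+\frac{1}{2\eta_1}\big\|\theta_1'-\theta_1^{\rm BP}\big\|^2,
\end{equation}
where $\theta_1^{\rm BP}=\theta_1-\eta_1\nabla_{\theta_1}\gL_2(\theta_1,\theta_2)$ is the BP update. Thus any rule for the first layer is charged only for its squared distance from BP. For the local rule in Eq.~\eqref{eq:up1}, that distance is $\eta_1\|\epsilon^{(i)}\|$.

This view also explains the first radical in Eq.~\eqref{eq:rates}. The second layer computes its gradient after the first layer has moved. Accounting for this raises the first layer's smoothness constant from $L_1$ to $\Lambda=L_1+2\eta_1L^2$, and the radical expresses the textbook step-size rule $\eta_1\le1/\Lambda$.

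\subsection{Justification}\label{sec:just}

The factor $2$ in $\Lambda$ comes from the inequality $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$. Once its weights are tuned to the learning rates, the calculation loses nothing.

\begin{proposition}\label{prop:exact}
Under Assumptions~\ref{as:pl} and~\ref{as:lip}, let $\nabla_{\theta_2}\gL_2$ be $M$-Lipschitz in $\theta_1$ (one may take $M=L$). Put $\kappa=\eta_2(2-L_2\eta_2)$ and suppose that $\kappa>\eta_1>0$. Then Eq.~\eqref{eq:one} holds with $\alpha=\eta_1/2$ whenever
\begin{equation}\label{eq:exact}
L_1+\frac{\kappa}{\kappa-\eta_1}\,\eta_1M^2\le\frac1{\eta_1}.
\end{equation}
Conversely, if $0<M^2<L_1L_2$ and Eq.~\eqref{eq:exact} fails, then Eq.~\eqref{eq:one} fails at some starting point for some strongly convex quadratic losses with constants $L_1,L_2,M$, where $\mu$ is the best PL constant.
\end{proposition}

For example, Eq.~\eqref{eq:rates} forces $\eta_2>\eta_1$, so Theorem~\ref{thm:main} never covers a shared learning rate. Proposition~\ref{prop:exact} covers every shared rate $\eta\le4/(9L)$. Indeed, taking $L_1=L_2=M=L$ and $t=L\eta$ turns Eq.~\eqref{eq:exact} into $t+t^2(2-t)/(1-t)\le1$. The left side increases on $(0,1)$ and equals $404/405$ at $t=4/9$.

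\section{Analysis}

We compare the two proofs. \citet[Appendix~A]{yang2024} work with three quantities: the squared norm of the first layer's local gradient, the squared norm of the second layer's gradient, and the cross term $\ip{\nabla\gL_1}{\epsilon}$. Their Lemma~A.4 bounds the loss decrease from below by one linear combination of these. Their Lemma~A.5, through an eleven-step computation, bounds $\|\nabla\gL_2\|^2-\|\epsilon\|^2$ from above by another. The two coefficient vectors are then compared. Since the cross term can have either sign, its coefficients must agree exactly, which leads to a system of two inequalities and one equation in $\alpha,\eta_1,\eta_2$.

Our proof keeps the displacement of the first layer as a free variable and substitutes the local gradient only at the end. The cross term with $\epsilon$ is therefore never formed, and both expansions and the coefficient system disappear. No separate estimate of $\|\nabla\gL_2\|^2-\|\epsilon\|^2$ is needed: completing the square produces this expression, together with the constant $\alpha=\eta_1/2$. What remains uses each of the three Lipschitz conditions and the PL condition once.

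\section{Conclusion}

In this paper, we derived the convergence theorem of \citet{yang2024} from one quadratic upper bound centered at the BP update. The argument needs no auxiliary results beyond the descent lemma, and it keeps the original constants. Like the original theorem, it concerns two layers updated in sequence and does not itself bound the gradient mismatch.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Recall the descent lemma: if $\nabla h$ is $K$-Lipschitz, then
\[
h(z+v)-h(z)-\ip{\nabla h(z)}{v}=\int_0^1\ip{\nabla h(z+tv)-\nabla h(z)}{v}\,dt\le\frac K2\|v\|^2.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\eta=\eta_1$. The three expressions with radicals in Eq.~\eqref{eq:rates} are the positive root of $2L^2t^2+L_1t=1$ and the two roots of $t-L_2t^2/2=\eta$. Hence
\begin{equation}\label{eq:plain}
L_1+2\eta L^2\le\frac1\eta,\qquad \eta_2-\frac{L_2}2\eta_2^2\ge\eta.
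\end{equation}
Let $(x,y)$ be the $i$-th iterate, let $u$ be the displacement of the first layer, and put
\[
a=\nabla_{\theta_1}\gL_2(x,y),\qquad b=\nabla_{\theta_2}\gL_2(x,y),\qquad c=\nabla_{\theta_2}\gL_2(x+u,y).
\]
The next iterate is $(x+u,\,y-\eta_2c)$, and
\begin{align*}
\gL_2(x+u,y-\eta_2c)-\gL_2(x,y)
&\overset{\rm(A)}{\le}\ip au+\frac{L_1}2\|u\|^2-\eta\|c\|^2\\
&\overset{\rm(B)}{\le}\ip au+\frac{L_1+2\eta L^2}2\|u\|^2-\frac\eta2\|b\|^2\\
&\overset{\rm(C)}{\le}\ip au+\frac1{2\eta}\|u\|^2-\frac\eta2\|b\|^2\\
&=\frac1{2\eta}\|u+\eta a\|^2-\frac\eta2\big(\|a\|^2+\|b\|^2\big).
\end{align*}
Here (A) is the descent lemma in $\theta_1$ and then in $\theta_2$, with the second part of Eq.~\eqref{eq:plain}. Step (B) uses $\|b\|^2\le2\|c\|^2+2\|b-c\|^2\le2\|c\|^2+2L^2\|u\|^2$. Step (C) is the first part of Eq.~\eqref{eq:plain}.

Now $u+\eta a=\eta\epsilon^{(i)}$ by Eq.~\eqref{eq:up1}, and $\|a\|^2+\|b\|^2\ge\mu(\gL_2^{(i,i)}-\gL_2^*)$ by the PL condition. This gives Eq.~\eqref{eq:one}. Since $\eta\le2/\mu$ makes $1-\alpha\mu\ge0$, Eq.~\eqref{eq:all} follows by induction.
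\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Keep the notation of Appendix~\ref{app:main}, and let $\Lambda'$ be the left side of Eq.~\eqref{eq:exact}. The descent lemma gives (A) with $\frac\kappa2\|c\|^2$ in place of $\eta\|c\|^2$. Expanding both sides verifies the identity
\begin{equation}\label{eq:young}
\kappa\|c\|^2+\frac{\kappa\eta}{\kappa-\eta}\|b-c\|^2-\eta\|b\|^2=\frac{\|\kappa c-\eta b\|^2}{\kappa-\eta}.
\end{equation}
Its right side is nonnegative and $\|b-c\|\le M\|u\|$, so we obtain (B) with $\Lambda'$ in place of $L_1+2\eta L^2$. Step (C) is now Eq.~\eqref{eq:exact}, and Eq.~\eqref{eq:one} follows as before.

For the converse, take scalar parameters and
\[
\gL_2(\theta_1,\theta_2)=\tfrac12L_1\theta_1^2+M\theta_1\theta_2+\tfrac12L_2\theta_2^2 .
\]
The Hessian is positive definite. Start at an eigenvector $(x,y)$ for its least eigenvalue $\lambda$. The PL condition holds with $\mu=2\lambda$, with equality at $(x,y)$. Since $M\ne0$, we have $y\ne0$ and so $b=\lambda y\ne0$. Put
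\[
u=\frac{(\eta-\kappa)b}{\kappa M}\ne0,\qquad \gL_1(\theta_1)=\tfrac12\big(\theta_1-x-u/\eta\big)^2 .
\]
Then the first layer moves by exactly $u$, and $c=b+Mu=\eta b/\kappa$. Both applications of the descent lemma are equalities, $|b-c|=M|u|$, and the right side of Eq.~\eqref{eq:young} vanishes. The left side of Eq.~\eqref{eq:one} therefore exceeds its right side by $\frac12(\Lambda'-1/\eta)u^2$, which is positive when Eq.~\eqref{eq:exact} fails.
\end{proof}

\end{document}
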